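\documentclass[letterpaper]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,stmaryrd,booktabs,parskip}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage{hyperref}

\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}
\renewcommand{\epsilon}{\varepsilon}
\newcommand{\C}{\mathcal{C}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathsf{E}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\iv}[2]{\llbracket #1,#2\rrbracket}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator*{\argmin}{arg\,min}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\begin{center}
{\Large Competing with the Best Preconditioner in Hindsight\\[1mm]
with One Linear Minimization per Round}
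\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Adaptive gradient algorithms aim for the regret bound of the best preconditioner in hindsight, and each of their iterations requires a non-Euclidean projection. We determine, up to logarithmic factors, how closely this bound can be approached in online linear optimization, in the worst case over convex bodies in $\R^n$. After a one-time randomized rounding of the set with $\tilde{\mathcal{O}}(n)$ linear minimizations, a tuning-free algorithm with one linear minimization per round has expected regret within a factor $\mathcal{O}((n\log n)^{1/3})$ of the bound for the best full-matrix preconditioner. Projections cannot improve the exponent: every randomized algorithm that accesses the set through polynomially many linear minimizations and projections, in metrics of its choice, loses a factor $\tilde{\Omega}(n^{1/3})$ on some instance. With complete knowledge of the set and unlimited computation, the optimal factor is $\tilde{\Theta}(n^{1/4})$. The upper bound carries over to a stochastic Frank-Wolfe algorithm with batch-size one for smooth convex objectives.
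\end{abstract}

\section{Introduction}

Consider online linear optimization over a compact convex set $\C\subset\R^n$ with nonempty interior. At round $t$, an algorithm picks $v_t\in\C$ and then observes a gradient $g_t\in\R^n$. Its regret is
\begin{align*}
 R_T=\sum_{t=1}^T\ip{g_t}{v_t}-\min_{x\in\C}\sum_{t=1}^T\ip{g_t}{x}.
\end{align*}
Let $H$ be positive definite and let $D_H$ be the diameter of $\C$ in the norm $\|\cdot\|_H$. With a tuned learning rate, projected gradient descent in this norm has regret at most $D_H(\sum_t\|g_t\|_{H^{-1}}^2)^{1/2}$. The best preconditioner in hindsight therefore guarantees
\begin{align}
 B_T=\inf_{H\succ0}\;D_H\left(\sum_{t=1}^T\|g_t\|_{H^{-1}}^2\right)^{1/2}.\label{B}
\end{align}
Adaptive gradient algorithms \citep{duchi11,mcmahan10} try to approach this quantity without seeing the gradients in advance. We say that an algorithm has \emph{competitive ratio} $\rho$ if $\E[R_T]\leq\rho B_T$ for every sequence of gradients. \citet{mcmahan10} introduced this way of measuring adaptivity. They obtained constant ratios on sets such as boxes and ellipsoids, against suitable families of preconditioners, and left arbitrary sets open. For arbitrary sets, the guarantees we know of give a ratio of order $\sqrt{n}$ up to logarithms, and they rely on projections (Section~\ref{sec:ada}).

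On many sets, these projections are far more expensive than linear minimizations. \citet{csp20} proposed to replace each of them by a few Frank-Wolfe steps, and argued that a small, fixed number of steps retains the benefit of adaptivity. Their experiments support this. Their convergence bounds do not show such a benefit, since they are weaker than those of the non-adaptive method. This leaves a basic question: how much adaptivity does an algorithm give up by using only a few linear minimizations per iteration?

\paragraph{Contributions.} We show that, for linear losses and in the worst case over constraint sets, it gives up only logarithmic factors (Table~\ref{tab}).
\begin{enumerate}
 \item After a rounding of $\C$ that uses $\tilde{\mathcal{O}}(n)$ linear minimizations and succeeds with high probability, one linear minimization per round suffices for a ratio of $\mathcal{O}((n\log n)^{1/3})$ on every set (Theorem~\ref{th:up}). The algorithm has no learning rate. It stores $n\times n$ matrices, as full-matrix AdaGrad does.
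 \item An algorithm that accesses $\C$ through $N$ linear minimizations and projections, in any metrics, has ratio $\Omega((n/\log N)^{1/3}/\log n)$ on some set, for $n\leq N\leq e^{n/120}$ (Theorem~\ref{th:low}).
 \item When $\C$ is completely known, the ratio $7n^{1/4}$ is attainable on every set, and some set forces $\Omega(n^{1/4}/\log n)$ (Theorems~\ref{th:known} and~\ref{th:tree}).
\end{enumerate}
The first result also yields a stochastic Frank-Wolfe algorithm for smooth convex finite sums whose rate involves the best preconditioner, at the same factor (Theorem~\ref{th:sfw}).

\begin{table}[h]
\caption{Competitive ratio against $B_T$, in the worst case over sets in $\R^n$.}
\label{tab}
\centering
\begin{tabular}{lll}
\toprule
\textbf{Access to $\C$}&\textbf{Upper bound}&\textbf{Lower bound}\\
\midrule
Rounding, then one linear minimization per round&$\tilde{\mathcal{O}}(n^{1/3})$&$\tilde{\Omega}(n^{1/3})$\\
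Polynomially many linear minimizations and projections&$\tilde{\mathcal{O}}(n^{1/3})$&$\tilde{\Omega}(n^{1/3})$\\
Complete knowledge&$\mathcal{O}(n^{1/4})$&$\tilde{\Omega}(n^{1/4})$\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Outline.} Section~\ref{sec:prelim} fixes notation and reviews earlier work. Section~\ref{sec:method} develops the projection-free algorithm. Section~\ref{sec:opt} gives the lower bounds and treats known sets, and Section~\ref{sec:final} concludes. The proofs are collected in Appendix~\ref{apx}.

\section{Preliminaries}
\label{sec:prelim}

\subsection{Notation and definitions}

We write $\iv{i}{j}$ for the integers from $i$ to $j$, $\|x\|_H=\sqrt{\ip{x}{Hx}}$, and $\mathcal{B}(r)$ for the Euclidean ball of radius $r$ centered at the origin. The linear minimization oracle is a fixed measurable map $c\mapsto v(c)\in\argmin_{x\in\C}\ip{c}{x}$. The width of $\C$ in the direction $c$ is
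\begin{align*}
 w(c)=\max_{x,y\in\C}\ip{c}{x-y}=\ip{c}{u(c)},\qquad\text{where }u(c)=v(-c)-v(c).
\end{align*}
Let $S_t=\sum_{s\leq t}g_s$, $V_t=\sum_{s\leq t}g_sg_s^\top$, and $\G=\conv\{uu^\top\mid u\in\C-\C\}$. For a positive definite $\Gamma\in\G$, define
\begin{align*}
 \theta_t=\tr\big((\Gamma^{1/2}V_t\Gamma^{1/2})^{1/2}\big)
 \qquad\text{and}\qquad
 W(\Gamma)=\E[w(Z)],\quad Z\sim\N(0,\Gamma^{-1}).
\end{align*}
The sequence $(\theta_t)$ is nondecreasing and $\theta_0=0$.

\subsection{Projection-free online algorithms}

Follow the Perturbed Leader (FTPL) \citep{kalai05} plays $v(S_{t-1}+Z_t)$ for a random vector $Z_t$. We analyze it through a smoothed potential, following \citet{abernethy14}. \citet{hazan20} apply FTPL to smooth convex losses, and the preprint \citet{aniso26} studies Gaussian perturbations with a non-scalar covariance. For a given Euclidean norm in high dimension, the regret attainable with few linear minimizations is studied by \citet{weibel26} and \citet{aggarwal26}. Our lower bound has a different cause, namely that the right norm is unknown, and it remains polynomial in $n$ for superpolynomially many oracle calls.

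\subsection{Adaptive gradient algorithms}
\label{sec:ada}

Up to constants, the usual regret bounds for scalar, diagonal, and full-matrix AdaGrad are values of the expression in~\eqref{B} at particular matrices $H$; see \citet{gupta17} and, for structured families, \citet{xie25}. Thus $B_T$ is at least as good as each of them, in every system of coordinates.

Two kinds of guarantees apply to every set. If the coordinates are chosen by John's theorem, full-matrix AdaGrad has regret $\mathcal{O}(\sqrt{n}\,\theta_T)$, with $\Gamma$ the matrix of Section~\ref{sec:known}. Second-order algorithms \citep{vanerven16,cutkosky20} have bounds with leading term at most $\tilde{\mathcal{O}}((n\sum_tw(g_t)^2)^{1/2})$. By Lemma~\ref{lem:B}, both correspond to a ratio $\tilde{\mathcal{O}}(\sqrt{n})$. On the negative side, \citet{foster17} relate adaptivity to the empirical Rademacher complexity, a smaller benchmark than $B_T$, to the UMD property of the underlying norm.

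\section{Adaptive gradients with one linear minimization}
\label{sec:method}

\subsection{Our approach}

We put the adaptive metric in the covariance of a perturbation, which removes the projection subproblem altogether. The first candidate for this covariance is $V_t$. It protects the algorithm in directions that earlier gradients have visited, but not in new ones, and up to $n$ directions can be new. We therefore add a term $\lambda_t^2\Gamma^{-1}$ that covers all directions, where $\Gamma\in\G$ describes the shape of $\C$.

The added noise costs about $\lambda_TW(\Gamma)$ in regret. In exchange, only about $\theta_T/\lambda_T$ directions receive enough gradient mass to exceed it, and together they cost about $B_T\sqrt{\theta_T/\lambda_T}$. Two facts allow us to balance these costs. First, $\theta_T\leq B_T$ for every $\Gamma\in\G$. Second, linear minimizations suffice to find $\Gamma\in\G$ with $W(\Gamma)=\mathcal{O}(n)$. With $\lambda_T=\theta_T/r$, the total is of order $(n/r+\sqrt{r})B_T$, which is $n^{1/3}B_T$ for $r=n^{2/3}$.

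\subsection{The algorithm}

Algorithm~\ref{alg:round} computes $\Gamma$. It is the Frank-Wolfe method for maximizing $\ln\det$ over $\G$ \citep{khachiyan96}, initialized as in \citet{kumar05}, except that it looks for ascent directions at random. It does not use the gradients and is run once per set.

\begin{algorithm}[h]
\caption{Rounding}
\label{alg:round}
\begin{algorithmic}[1]
\REQUIRE Failure probability $\delta\in\left]0,1\right[$.
\STATE For $i=1,\ldots,n$, pick $c_i\neq0$ orthogonal to $u_1,\ldots,u_{i-1}$ and set $u_i\leftarrow u(c_i)$
\STATE $\Gamma\leftarrow\frac1n\sum_{i=1}^nu_iu_i^\top$ and $L\leftarrow\lceil40\ln((1+5n\ln n)/\delta)\rceil$
\REPEAT
\STATE Draw $Z\sim\N(0,\Gamma^{-1})$ and set $u\leftarrow u(Z)$
\STATE If $\|u\|_{\Gamma^{-1}}^2>4n$, update $\Gamma\leftarrow(1-\frac1{2n})\Gamma+\frac1{2n}uu^\top$
\UNTIL{$L$ consecutive draws have caused no update}
\end{algorithmic}
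\end{algorithm}

\begin{lemma}
\label{lem:round}
Algorithm~\ref{alg:round} performs $\mathcal{O}(n\ln(2n)\ln(2n/\delta))$ linear minimizations and returns a positive definite $\Gamma\in\G$. With probability at least $1-\delta$, we have $W(\Gamma)\leq30n$.
\end{lemma}

Algorithm~\ref{alg:ftpl} is the online method. From now on, $\ell=\log_2(2n)$ and $r=(n^2/\ell)^{1/3}\geq1$.

\begin{algorithm}[h]
\caption{AdaFTPL}
\label{alg:ftpl}
\begin{algorithmic}[1]
\REQUIRE Positive definite matrix $\Gamma\in\G$.
\STATE $S_0\leftarrow0$, $V_0\leftarrow0$, $\Sigma_0\leftarrow0$
\FOR{$t=1$ \textbf{to} $T$}
\STATE Draw $Z_t\sim\N(0,\Sigma_{t-1})$ and play $v_t\leftarrow v(S_{t-1}+Z_t)$
\STATE Observe $g_t$ and set $S_t\leftarrow S_{t-1}+g_t$, $V_t\leftarrow V_{t-1}+g_tg_t^\top$
\STATE $\lambda_t\leftarrow\theta_t/r$ and $\Sigma_t\leftarrow V_t+\lambda_t^2\Gamma^{-1}$
\ENDFOR
\end{algorithmic}
\end{algorithm}

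\begin{theorem}
\label{th:up}
Run AdaFTPL with a positive definite $\Gamma\in\G$ such that $W(\Gamma)\leq30n$. Suppose that each $g_t$ is conditionally independent of $Z_t$ given the earlier rounds. Then for all $T\geq1$,
\begin{align*}
 \E[R_T]\leq360\,(n\ell)^{1/3}\,\E[B_T].
\end{align*}
\end{theorem}

\begin{remark}
The gradients may depend on earlier plays, and no bound on their size is needed. We always have $R_T\leq\sum_tw(g_t)\leq\sqrt{T}B_T$ by Lemma~\ref{lem:B}. Hence, for a fixed sequence of gradients, running Algorithm~\ref{alg:round} with $\delta=1/(2\sqrt{T})$ gives the ratio $360(n\ell)^{1/3}+1$ in expectation over both algorithms.
\end{remark}

\subsection{Stochastic Frank-Wolfe with adaptive perturbations}

We now turn to the problem studied by \citet{csp20}, which is to minimize $f=\frac1m\sum_{i=1}^mf_i$ over $\C$. Suppose that the $f_i$ are differentiable and that $f$ is convex with curvature constant $C_f$ \citep{jaggi13}. This means that, for all $x,v\in\C$ and $\gamma\in[0,1]$,
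\begin{align*}
 f(x+\gamma(v-x))\leq f(x)+\gamma\ip{\nabla f(x)}{v-x}+\gamma^2C_f/2.
\end{align*}
Start from $x_0\in\C$. At iteration $t$, let AdaFTPL play $v_t$, draw $i_t\in\iv{1}{m}$ uniformly and independently, and set
\begin{align}
 g_t\leftarrow t\,\nabla f_{i_t}(x_{t-1}),\qquad x_t\leftarrow x_{t-1}+\frac{2}{t+1}(v_t-x_{t-1}).\label{sfw}
\end{align}
This is a variant of the anytime online-to-batch conversion \citep{cutkosky19}. Each iteration uses one sample and one linear minimization.

\begin{theorem}
\label{th:sfw}
Let $\Gamma$ be as in Theorem~\ref{th:up} and let $G_H^2=\sup_{x\in\C}\frac1m\sum_{i=1}^m\|\nabla f_i(x)\|_{H^{-1}}^2$. Then the iterates~\eqref{sfw} satisfy, for all $T\geq1$,
\begin{align*}
 \E[f(x_T)]-\min_\C f\leq\frac{2C_f}{T+1}+420\,(n\ell)^{1/3}\,\frac{\inf_{H\succ0}D_HG_H}{\sqrt{T}}.
\end{align*}
\end{theorem}

\section{Optimality}
\label{sec:opt}

\subsection{Sets given by an oracle}

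We allow a stronger oracle than the one used above. It receives a function $\phi\colon\R^n\to\R$ that is either strictly convex or linear and nonzero, and it returns the minimizer of $\phi$ over $\C$ of least Euclidean norm. This covers linear minimization and projection in any metric, hence also membership and separation. The algorithm must play points of $\C$, and its computations are unrestricted.

\begin{theorem}
\label{th:low}
Let $2\leq n\leq N\leq e^{n/120}$ and $q=\lfloor(n/(40\ln N))^{2/3}\rfloor$. Let $T=qp\leq N$ for an integer $p\geq1$. For every randomized algorithm making at most $N$ oracle calls in total, there exist a set $\C$ with $\mathcal{B}(1/n)\subset\C\subset\mathcal{B}(2n)$ and a fixed sequence $g_1,\ldots,g_T$ such that $B_T>0$ and
\begin{align*}
 \E[R_T]\geq\frac{\sqrt{q}}{10(\log_2q+2)}\,B_T.
\end{align*}
\end{theorem}

The hard set contains a path of $q$ orthogonal edges, and the gradients reveal one edge at a time. The rest of the path is hidden from the oracle by a ball that shrinks along the path. Used alone, such a ball would make $B_T$ too large for the exponent $1/3$. We therefore cut it with thin slabs orthogonal to the edges, which the oracle cannot detect either. Hiding parts of a convex body from an oracle is classical \citep{barany87}; here the hidden parts must also be uncovered in a prescribed order.

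\begin{remark}
The instance satisfies $\max_tw(g_t)\leq6B_T/\sqrt{p}$. Since $p$ can be any polynomial in $n$, the lower bound cannot be absorbed into an additive term of the form $\mathrm{poly}(n)\max_tw(g_t)$.
\end{remark}

\subsection{Known sets}
\label{sec:known}

When $\C$ is known, we can take $\Gamma$ to maximize the determinant over $\G$. First-order optimality gives $\|u\|_{\Gamma^{-1}}^2\leq n$ for all $u\in\C-\C$ \citep{kiefer60}. Starting from any $v_1\in\C$, and ignoring the rounds before the first nonzero gradient, set
\begin{align}
 s_t=\theta_t+\Big(\sum_{i\leq t}w(g_i)^2\Big)^{1/2},\qquad
 H_t=n^{1/4}\left(\sum_{i\leq t}\frac{g_ig_i^\top}{s_i}+\frac{s_t}{n}\Gamma^{-1}\right),\label{ons}
\end{align}
and let $v_{t+1}$ minimize $\ip{g_t}{x}+\frac12\|x-v_t\|_{H_t}^2$ over $x\in\C$. This is an online Newton step \citep{hazan07}. Its analysis is the usual one, combined with the comparison to $B_T$ in Lemma~\ref{lem:B}.

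\begin{theorem}
\label{th:known}
The algorithm~\eqref{ons} satisfies $R_T\leq7n^{1/4}B_T$ for every set $\C$ and every sequence of gradients.
\end{theorem}

\begin{theorem}
\label{th:tree}
Let $n\geq84^2$ and $q=\lfloor\sqrt{n}/42\rfloor$. There exists a set $\C\subset\R^n$ with the following property. For every $T=qp$ with $p\geq1$ an integer, and every randomized algorithm that knows $\C$, some fixed sequence $g_1,\ldots,g_T$ satisfies $B_T>0$ and
\begin{align*}
 \E[R_T]\geq\frac{\sqrt{q}}{15(\log_2q+2)}\,B_T.
\end{align*}
\end{theorem}

\begin{remark}
Given $\Gamma$, the algorithm~\eqref{ons} needs only one projection and two linear minimizations per round. By Theorem~\ref{th:low}, its advantage over AdaFTPL thus comes from knowing $\Gamma$, which polynomially many oracle calls cannot provide.
\end{remark}

\section{Final remarks}
\label{sec:final}

In the worst case over constraint sets, the cost of learning a preconditioner for linear losses is $n^{1/3}$ under polynomially many oracle calls and $n^{1/4}$ under complete knowledge, up to logarithms. One linear minimization per round attains the first exponent. In this sense the thesis of \citet{csp20} holds: a fixed number of linear minimizations per iteration can provide as much adaptivity as exact projections.

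These are worst-case statements, and on particular sets such as boxes, specialized algorithms have much better ratios. Our lower bounds concern regret, so they do not show that the factor $n^{1/3}$ is necessary in Theorem~\ref{th:sfw}. We leave open the logarithmic gaps, and whether the same ratio is attainable with $\tilde{\mathcal{O}}(n)$ memory.

{\small
\begin{thebibliography}{99}
\bibitem[Abernethy et~al.(2014)]{abernethy14} J.~Abernethy, C.~Lee, A.~Sinha, and A.~Tewari. Online linear optimization via smoothing. In \emph{COLT}, 2014.
\bibitem[Aggarwal(2026)]{aggarwal26} V.~Aggarwal. Sharp oracle-regret tradeoffs for projection-free online convex optimization. arXiv:2610.00254, 2026.
\bibitem[arXiv:2612.49037(2027)]{aniso26} Anisotropic Gaussian follow-the-perturbed-leader for structured online learning. arXiv:2612.49037, 2027.
\bibitem[B\'ar\'any and F\"uredi(1987)]{barany87} I.~B\'ar\'any and Z.~F\"uredi. Computing the volume is difficult. \emph{Discrete \& Computational Geometry}, 2, 1987.
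\bibitem[Chan et~al.(2011)]{chan11} T.-H.~H. Chan, E.~Shi, and D.~Song. Private and continual release of statistics. \emph{ACM Transactions on Information and System Security}, 14(3), 2011.
\bibitem[Combettes et~al.(2020)]{csp20} C.~W. Combettes, C.~Spiegel, and S.~Pokutta. Projection-free adaptive gradients for large-scale optimization. arXiv:2009.14114, 2020.
\bibitem[Cutkosky(2019)]{cutkosky19} A.~Cutkosky. Anytime online-to-batch, optimism and acceleration. In \emph{ICML}, 2019.
\bibitem[Cutkosky(2020)]{cutkosky20} A.~Cutkosky. Adaptive online learning with varying norms. arXiv:2002.03963, 2020.
\bibitem[Davidson and Szarek(2001)]{davidson01} K.~R. Davidson and S.~J. Szarek. Local operator theory, random matrices and Banach spaces. In \emph{Handbook of the Geometry of Banach Spaces}, volume~1, 2001.
\bibitem[Duchi et~al.(2011)]{duchi11} J.~Duchi, E.~Hazan, and Y.~Singer. Adaptive subgradient methods for online learning and stochastic optimization. \emph{JMLR}, 12, 2011.
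\bibitem[Foster et~al.(2017)]{foster17} D.~J. Foster, A.~Rakhlin, and K.~Sridharan. ZigZag: A new approach to adaptive online learning. In \emph{COLT}, 2017.
\bibitem[Gupta et~al.(2017)]{gupta17} V.~Gupta, T.~Koren, and Y.~Singer. A unified approach to adaptive regularization in online and stochastic optimization. arXiv:1706.06569, 2017.
\bibitem[Hazan et~al.(2007)]{hazan07} E.~Hazan, A.~Agarwal, and S.~Kale. Logarithmic regret algorithms for online convex optimization. \emph{Machine Learning}, 69, 2007.
\bibitem[Hazan and Minasyan(2020)]{hazan20} E.~Hazan and E.~Minasyan. Faster projection-free online learning. In \emph{COLT}, 2020.
\bibitem[Jaggi(2013)]{jaggi13} M.~Jaggi. Revisiting Frank-Wolfe: Projection-free sparse convex optimization. In \emph{ICML}, 2013.
\bibitem[Kalai and Vempala(2005)]{kalai05} A.~Kalai and S.~Vempala. Efficient algorithms for online decision problems. \emph{Journal of Computer and System Sciences}, 71, 2005.
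\bibitem[Khachiyan(1996)]{khachiyan96} L.~G. Khachiyan. Rounding of polytopes in the real number model of computation. \emph{Mathematics of Operations Research}, 21, 1996.
\bibitem[Kiefer and Wolfowitz(1960)]{kiefer60} J.~Kiefer and J.~Wolfowitz. The equivalence of two extremum problems. \emph{Canadian Journal of Mathematics}, 12, 1960.
\bibitem[Kumar and Y{\i}ld{\i}r{\i}m(2005)]{kumar05} P.~Kumar and E.~A. Y{\i}ld{\i}r{\i}m. Minimum-volume enclosing ellipsoids and core sets. \emph{Journal of Optimization Theory and Applications}, 126, 2005.
\bibitem[McMahan and Streeter(2010)]{mcmahan10} H.~B. McMahan and M.~Streeter. Adaptive bound optimization for online convex optimization. In \emph{COLT}, 2010.
\bibitem[van Erven and Koolen(2016)]{vanerven16} T.~van Erven and W.~M. Koolen. MetaGrad: Multiple learning rates in online learning. In \emph{NeurIPS}, 2016.
\bibitem[Weibel et~al.(2026)]{weibel26} J.~Weibel, P.~Gaillard, W.~Koolen, and A.~Taylor. An $\Omega(T^{3/4})$ lower bound for projection-free online learning with linear minimization oracles. arXiv:2610.37845, 2026.
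\bibitem[Xie et~al.(2025)]{xie25} S.~Xie, T.~Wang, B.~Wu, and Z.~Li. A tale of two geometries: Adaptive optimizers and non-Euclidean descent. arXiv:2511.20584, 2025.
\end{thebibliography}}

\appendix
\section{Proofs}
\label{apx}

\subsection{The benchmark}

\begin{lemma}
\label{lem:B}
Let $\Gamma\in\G$ be positive definite. Then $\sum_{t\leq T}w(g_t)^2\leq B_T^2$ and $\theta_T\leq B_T$. Moreover, for all $a>0$ and all $t$,
\begin{align}
 \ln\det(V_t+a^2\Gamma^{-1})-\ln\det(a^2\Gamma^{-1})\leq\theta_t/a.\label{logdet}
\end{align}
\end{lemma}

\begin{proof}
Let $H\succ0$. The first claim follows from $w(g)\leq D_H\|g\|_{H^{-1}}$. Next, $\theta_T$ is the nuclear norm of $V_T^{1/2}\Gamma^{1/2}$, so
\begin{align*}
 \theta_T\leq\|V_T^{1/2}H^{-1/2}\|_F\,\|H^{1/2}\Gamma^{1/2}\|_F=\sqrt{\tr(H^{-1}V_T)}\sqrt{\tr(H\Gamma)},
\end{align*}
and $\tr(H\Gamma)\leq D_H^2$ because $\Gamma\in\G$. Finally, if $\sigma_1^2,\ldots,\sigma_n^2$ are the eigenvalues of $\Gamma^{1/2}V_t\Gamma^{1/2}$, the left-hand side of~\eqref{logdet} equals $\sum_i\ln(1+\sigma_i^2/a^2)$. We conclude with $\ln(1+x^2)\leq x$ for $x\geq0$.
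\end{proof}

\subsection{The algorithm}

For $u\in\C-\C$ and $Z\sim\N(0,\Gamma^{-1})$, we have $W(\Gamma)\geq\E[|\ip{Z}{u}|]=\sqrt{2/\pi}\,\|u\|_{\Gamma^{-1}}$. Hence
\begin{align}
 \max_{u\in\C-\C}\|u\|_{\Gamma^{-1}}\leq\sqrt{\pi/2}\,W(\Gamma).\label{radius}
\end{align}

\begin{proof}[Proof of Lemma~\ref{lem:round}]
Let $P$ and $U$ be the matrices with columns $c_i$ and $u_i$. The matrix $P^\top U$ is triangular with diagonal entries $w(c_i)>0$. Thus $P$ and $U$ are invertible and the initial matrix $\Gamma_0=UU^\top/n$ is positive definite. For every $\Gamma\in\G$, Hadamard's inequality gives
\begin{align*}
 \det(P^\top\Gamma P)\leq\prod_{i=1}^nw(c_i)^2=\det(P^\top U)^2,
\end{align*}
so $\det\Gamma\leq n^n\det\Gamma_0$. With $\alpha=1/(2n)$, an update keeps $\Gamma$ in $\G$ and multiplies its determinant by
\begin{align*}
 (1-\alpha)^{n-1}\big(1-\alpha+\alpha\|u\|_{\Gamma^{-1}}^2\big)\geq\frac12\cdot\frac52.
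\end{align*}
There are therefore at most $5n\ln n$ updates. Each matrix is tested at most $L$ times, which bounds the number of linear minimizations.

Call $\Gamma$ bad if a draw causes an update with probability greater than $1/40$. The probability of stopping at a bad matrix is at most $(1+5n\ln n)(39/40)^L\leq\delta$. Suppose that $\Gamma$ is not bad. By Markov's inequality, $\|Z\|_\Gamma^2\leq40n$ with probability at least $39/40$. So, with probability at least $0.95$,
\begin{align*}
 w(Z)\leq\|Z\|_\Gamma\|u(Z)\|_{\Gamma^{-1}}\leq13n.
\end{align*}
By~\eqref{radius}, $w(Z)$ is a $\sqrt{\pi/2}\,W(\Gamma)$-Lipschitz function of a standard Gaussian vector. The Gaussian Poincar\'e inequality gives $\E[w(Z)^2]\leq2.6\,W(\Gamma)^2$. By the Paley-Zygmund inequality, $w(Z)>W(\Gamma)/2$ with probability at least $1/10.4>0.05$. The two events intersect, so $W(\Gamma)\leq26n$.
\end{proof}

For $\Sigma\succeq0$ and $Z\sim\N(0,\Sigma)$, define
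\begin{align*}
 \Phi(S,\Sigma)=\E\Big[\min_{x\in\C}\ip{S+Z}{x}\Big]\qquad\text{and}\qquad\bar{v}(S,\Sigma)=\E[v(S+Z)].
\end{align*}
In AdaFTPL, the conditional mean of $v_t$ is $\bar{v}_t=\bar{v}(S_{t-1},\Sigma_{t-1})$. The matrix $\Sigma_{t-1}$ is zero or positive definite. Set $\mu_t=1$ in the first case and $\mu_t=\min\{1,\|g_t\|_{\Sigma_{t-1}^{-1}}\}$ in the second.

\begin{lemma}
\label{lem:ftpl}
For every sequence of gradients,
\begin{align*}
 \sum_{t=1}^T\ip{g_t}{\bar{v}_t}-\min_{x\in\C}\ip{S_T}{x}\leq\frac{\lambda_TW(\Gamma)}{2}+2\sum_{t=1}^Tw(g_t)\mu_t.
\end{align*}
\end{lemma}

\begin{proof}
Fix $t$, write $(S,\Sigma,g)=(S_{t-1},\Sigma_{t-1},g_t)$, and let $s\in\R$. Using the feasible point $v(S+sg+Z)$ in the definition of $\Phi(S,\Sigma)$ gives
\begin{align*}
 \Phi(S+sg,\Sigma)\geq\Phi(S,\Sigma)+s\ip{g}{\bar{v}(S+sg,\Sigma)}.
\end{align*}
The function $\ip{g}{v(\cdot)}$ takes its values in an interval of length $w(g)$. The total variation distance between $\N(sg,\Sigma)$ and $\N(0,\Sigma)$ is at most $1$, and at most $|s|\|g\|_{\Sigma^{-1}}$ when $\Sigma\succ0$. Multiplying by $|s|$ and using $|\ip{g}{\bar{v}(S+sg,\Sigma)-\bar{v}_t}|\leq w(g)\cdot\mathrm{TV}$, we get
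\begin{align*}
 \Phi(S+sg,\Sigma)\geq\Phi(S,\Sigma)+s\ip{g}{\bar{v}_t}-w(g)\min\big\{|s|,\;s^2\|g\|_{\Sigma^{-1}}\big\},
\end{align*}
where the second entry of the minimum is omitted if $\Sigma=0$. Now average over $s\sim\N(1,1)$, for which $\E[|s|]\leq2$ and $\E[s^2]=2$. The left-hand side becomes $\Phi(S+g,\Sigma+gg^\top)$, so
\begin{align}
 \ip{g_t}{\bar{v}_t}\leq\Phi(S_t,V_t+\lambda_{t-1}^2\Gamma^{-1})-\Phi(S_{t-1},\Sigma_{t-1})+2w(g_t)\mu_t.\label{step}
\end{align}
Let $Y\sim\N(S_t,V_t)$ and $Z'\sim\N(0,\Gamma^{-1})$ be independent. Since $\lambda_t\geq\lambda_{t-1}$,
\begin{align*}
 \min_{x\in\C}\ip{Y+\lambda_{t-1}Z'}{x}\leq\min_{x\in\C}\ip{Y+\lambda_tZ'}{x}+(\lambda_t-\lambda_{t-1})\max_{x\in\C}\ip{-Z'}{x}.
\end{align*}
By symmetry, the last maximum has expectation $W(\Gamma)/2$. The first term on the right of~\eqref{step} is thus at most $\Phi(S_t,\Sigma_t)+(\lambda_t-\lambda_{t-1})W(\Gamma)/2$. We sum over $t$ and use $\Phi(0,0)=0$ and, by Jensen's inequality, $\Phi(S_T,\Sigma_T)\leq\min_{x\in\C}\ip{S_T}{x}$.
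\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:up}]
By conditional independence, $\E[R_T]$ is the expectation of the left-hand side in Lemma~\ref{lem:ftpl}. We bound the right-hand side for each sequence of gradients. By Lemma~\ref{lem:B},
\begin{align*}
 \lambda_TW(\Gamma)/2\leq15n\theta_T/r\leq15(n\ell)^{1/3}B_T.
\end{align*}
Rounds with $\theta_t=0$ have $g_t=0$ and contribute nothing. Split the other rounds into the intervals
\begin{align*}
 I_j=\{t\mid2^{-j-1}\theta_T<\theta_t\leq2^{-j}\theta_T\},\qquad j\geq0.
\end{align*}
Let $a=2^{-j-1}\theta_T/r$. For every $t\in I_j$ except the first, $\Sigma_{t-1}\succeq V_{t-1}+a^2\Gamma^{-1}$. Since $\min\{1,x\}\leq2\ln(1+x)$ for $x\geq0$, the matrix determinant lemma gives
\begin{align*}
 \mu_t^2\leq2\ln\frac{\det(V_t+a^2\Gamma^{-1})}{\det(V_{t-1}+a^2\Gamma^{-1})}.
\end{align*}
Telescoping and~\eqref{logdet} yield $\sum_{t\in I_j}\mu_t^2\leq1+2\cdot2^{-j}\theta_T/a=1+4r\leq5r$.

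Let $b_j^2=\sum_{t\in I_j}w(g_t)^2$. By Lemma~\ref{lem:B}, $\sum_jb_j^2\leq B_T^2$. By~\eqref{radius}, $w(g)\leq38n\|g\|_\Gamma$, and $\sum_{s\leq t}\|g_s\|_\Gamma^2=\tr(\Gamma V_t)\leq\theta_t^2$. So we also have $b_j\leq38n\,2^{-j}B_T$. Using the first bound for $j<\lceil\log_2n\rceil$ and the second for the remaining $j$,
\begin{align*}
 \sum_jb_j\leq\sqrt{\ell}\,B_T+76B_T\leq77\sqrt{\ell}\,B_T.
\end{align*}
By the Cauchy-Schwarz inequality on each interval,
\begin{align*}
 2\sum_tw(g_t)\mu_t\leq2\sqrt{5r}\sum_jb_j\leq345\sqrt{r\ell}\,B_T=345(n\ell)^{1/3}B_T.
\end{align*}
Adding the two bounds proves the theorem.
\end{proof}

\subsection{Stochastic Frank-Wolfe with adaptive perturbations}

\begin{proof}[Proof of Theorem~\ref{th:sfw}]
Let $x^*$ minimize $f$ over $\C$, and let $e_t=f(x_t)-f(x^*)$, $\gamma_t=2/(t+1)$, and $A_t=t(t+1)/2$. By the curvature bound and convexity,
\begin{align*}
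 e_t\leq(1-\gamma_t)e_{t-1}+\gamma_t\ip{\nabla f(x_{t-1})}{v_t-x^*}+\gamma_t^2C_f/2.
\end{align*}
Multiply by $A_t$ and use $A_t(1-\gamma_t)=A_{t-1}$, $A_t\gamma_t=t$, and $A_t\gamma_t^2\leq2$. Since $i_t$ is independent of $v_t$ and of the earlier rounds, summing gives
\begin{align*}
 A_T\E[e_T]\leq\E\Big[\sum_{t=1}^T\ip{g_t}{v_t-x^*}\Big]+TC_f\leq\E[R_T]+TC_f.
\end{align*}
Theorem~\ref{th:up} applies. For every $H\succ0$, Jensen's inequality gives
\begin{align*}
 \E[B_T]\leq D_HG_H\Big(\sum_{t\leq T}t^2\Big)^{1/2}\leq D_HG_H(T+1)\sqrt{T/3}.
\end{align*}
We divide by $A_T$ and note that $720/\sqrt{3}\leq420$.
\end{proof}

\subsection{Sets given by an oracle}
\label{apx: low}

Both lower bounds use $q\geq2$ phases of $p$ rounds. In round $i$ of phase $k$, the gradient is $\xi_{k,i}u_k/\sqrt{p}$, where the $\xi_{k,i}$ are independent uniform signs and $u_k\in\R^n$ is specified below. Write
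\begin{align*}
 \frac{1}{\sqrt{p}}\sum_{i=1}^p\xi_{k,i}=-\epsilon_k\zeta_k,\qquad\zeta_k\geq0,\quad\epsilon_k\in\{-1,1\},
\end{align*}
with $\epsilon_k=1$ if $\zeta_k=0$. Then
\begin{align}
 V_T=\sum_{k=1}^qu_ku_k^\top,\qquad S_T=-\sum_{k=1}^q\zeta_k\epsilon_ku_k,\qquad\E[\zeta_k^2]=1,\qquad\E[\zeta_k]\geq\frac1{\sqrt3}.\label{phases}
\end{align}
The last bound follows from $\E[\zeta_k^4]\leq3$ and H\"older's inequality.

Let $\mathcal{S}\subset\R^q$ be the convex hull of the $2q$ vectors $(1,\ldots,1,\pm1,0,\ldots,0)$; it contains $0$. The next lemma uses the standard dyadic decomposition of prefix sums (see, e.g., \citealp{chan11}).

\begin{lemma}
\label{lem:dyadic}
Suppose that, for all $x\in\C$, the vector $(\epsilon_k\ip{u_k}{x})_{k\leq q}$ is within Euclidean distance $2$ of $\mathcal{S}$. Then $B_T\leq5\sqrt{q}\,(\log_2q+2)$.
\end{lemma}

\begin{proof}
Let $h=\lceil\log_2q\rceil\geq1$. Let $F$ be the matrix whose columns are the indicators of the dyadic subintervals of $\iv{1}{2^h}$, restricted to $\iv{1}{q}$, and let $A=FF^\top$. Singletons are dyadic, so $A\succeq I$. Each index lies in $h+1$ dyadic intervals, so $\tr A=q(h+1)$.

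Each vector generating $\mathcal{S}$ is a signed sum of at most $h+1$ distinct columns of $F$, and $\|F\alpha\|_{A^{-1}}\leq\|\alpha\|_2$ for all $\alpha$. If $U$ has columns $\epsilon_ku_k$, it follows that $\|U^\top x\|_{A^{-1}}\leq\sqrt{h+1}+2$ for all $x\in\C$.

Take $H=UA^{-1}U^\top+\tau I$ with $\tau>0$. Then $U^\top H^{-1}U\preceq A$, so $\tr(H^{-1}V_T)\leq q(h+1)$. Letting $\tau\to0$,
\begin{align*}
 B_T\leq2\big(\sqrt{h+1}+2\big)\sqrt{q(h+1)}\leq5\sqrt{q}\,(h+1).
\end{align*}
\end{proof}

\paragraph{Construction.} With $q$ as in Theorem~\ref{th:low}, set
\begin{align*}
 \eta=\sqrt{40\ln N/n},\qquad\beta=2\eta q,\qquad b=\eta\beta.
\end{align*}
Then $\eta^2\leq1/3$, $2\leq q\leq n/2$, and $b\sqrt{q}=2\eta^2q^{3/2}\leq2$. Let $u_1,\ldots,u_q$ be a uniformly random orthonormal family, independent of the signs, and let $z_k=\sum_{j\leq k}\epsilon_ju_j$. For $k\in\iv{1}{q}$, define
\begin{align*}
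 \mathcal{P}_k&=\{y\in\mathcal{B}(\beta)\mid|\ip{u_j}{y}|\leq b\text{ for all }j\leq k\},\\
 \C_k&=\conv\Big(\mathcal{P}_k\cup\bigcup_{j\in\iv{1}{k},\,\pm}\big(z_{j-1}\pm u_j+(1-j/q)\mathcal{P}_k\big)\Big).
\end{align*}
We call the sets inside the convex hull \emph{pieces}, with $\mathcal{P}_k$ having index $j=0$. The hard set is $\C=\C_q$. It contains $\mathcal{B}(b)\supset\mathcal{B}(1/n)$ and lies in $\mathcal{B}(\sqrt{q}+\beta)\subset\mathcal{B}(3q)\subset\mathcal{B}(2n)$. Note that $\C_k$ depends only on $u_1,\ldots,u_k$ and $\epsilon_1,\ldots,\epsilon_{k-1}$.

Consider a query $\phi$ and let $\hat{x}$ be the answer of the oracle of $\C_k$. By optimality, there is a vector $c$ with $-c\in\partial\phi(\hat{x})$ such that $\hat{x}$ maximizes $\ip{c}{\cdot}$ over $\C_k$. Since $\mathcal{P}_k$ is convex, there is a single $y\in\mathcal{P}_k$ such that $\hat{x}$ is a convex combination of $y$ and of the points $z_{j-1}\pm u_j+(1-j/q)y$ with $j\leq k$. We choose $c$ and $y$ by a fixed rule from $\phi$ and the data defining $\C_k$. Let $c_\perp$ be the component of $c$ orthogonal to $u_1,\ldots,u_k$.

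\begin{lemma}
\label{lem:hide}
Suppose that
\begin{align}
 |\ip{u_j}{y}|\leq\eta\|y\|_2\quad\text{and}\quad|\ip{u_j}{c}|\leq\eta\|c_\perp\|_2\qquad\text{for all }j>k.\label{good}
\end{align}
Then the oracle of $\C$ also answers $\hat{x}$.
\end{lemma}

\begin{proof}
The first condition gives $y\in\mathcal{P}_q$, so $\hat{x}\in\C$. If $c=0$, then $\phi$ is strictly convex and $\hat{x}$ is its global minimizer, which proves the claim.

Let $c\neq0$ and $\sigma=\max_{y'\in\mathcal{P}_q}\ip{c}{y'}>0$. If $c_\perp\neq0$, the second condition gives $\beta c_\perp/\|c_\perp\|_2\in\mathcal{P}_q$. In all cases $\sigma\geq2\eta q\|c_\perp\|_2$, and therefore $\eta\|c_\perp\|_2<\sigma/q$. On a piece of $\C$ with index $j>k$, the function $\ip{c}{\cdot}$ is at most
\begin{align*}
 \ip{c}{z_k}+(j-k)\eta\|c_\perp\|_2+(1-j/q)\sigma<\ip{c}{z_k}+(1-k/q)\sigma.
\end{align*}
The right-hand side is attained on a piece of $\C$ with index $k$. Thus every maximizer of $\ip{c}{\cdot}$ over $\C$ lies in the convex hull of the pieces with index at most $k$. This hull is contained in $\C_k$, because $\mathcal{P}_q\subset\mathcal{P}_k$. It follows that $\hat{x}$ maximizes $\ip{c}{\cdot}$ over $\C$, and hence minimizes $\phi$ over $\C$.

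If $\phi$ is strictly convex, the minimizer is unique. If $\phi$ is linear, its minimizers over $\C$ form a subset of its minimizers over $\C_k$, and this subset contains $\hat{x}$. So $\hat{x}$ is still the one of least norm.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:low}]
Alongside the true run, consider a simulated run with the same randomness in which all queries of phase $k$ are answered by the oracle of $\C_k$. We extend the algorithm arbitrarily to impossible transcripts, keeping at most $N$ calls, and we count any simulated play outside $\mathcal{B}(3q)$ as $0$. Since $\C_k$ does not depend on the signs of phase $k$, each simulated play is independent of the sign of its round, even given $u_1,\ldots,u_q$. The simulated cumulative loss therefore has mean zero.

Condition on $u_1,\ldots,u_k$, on all the signs, and on the randomness of the algorithm. This determines the vectors $c$ and $y$ of all simulated queries of phase $k$. Each $u_j$ with $j>k$ remains uniform on the unit sphere of the orthogonal complement of $u_1,\ldots,u_k$, which has dimension at least $n/2$. By the standard bound on spherical caps, each inequality in~\eqref{good} fails with probability at most $2e^{-n\eta^2/4}=2N^{-10}$. There are at most $2Nq\leq2N^2$ such inequalities in total. By Lemma~\ref{lem:hide} and induction on the queries, the two runs coincide with probability at least $1-4N^{-8}$.

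In both runs, the cumulative loss is at most $3qT\leq3N^2$ in absolute value. The expected loss of the true run is thus at least $-24N^{-6}$. The point $z_q\in\C$ has loss $-\sum_k\zeta_k$. By~\eqref{phases}, and since $N\geq n\geq120\ln2$,
\begin{align*}
 \E[R_T]\geq q/\sqrt3-24N^{-6}\geq q/2.
\end{align*}
Some realization of the set and of the gradients therefore has expected regret at least $q/2$.

For $x\in\C$, the vector $(\epsilon_k\ip{u_k}{x})_k$ lies in $\mathcal{S}+[-b,b]^q$, and $b\sqrt{q}\leq2$. Lemma~\ref{lem:dyadic} applies and gives the stated inequality. Finally, $2\leq w(u_k)\leq2(1+b)\leq6$ for all $k$. Hence $B_T\geq2\sqrt{q}\geq1$ by Lemma~\ref{lem:B}, and $\max_tw(g_t)\leq6B_T/\sqrt{p}$.
\end{proof}

\subsection{Known sets}

\begin{proof}[Proof of Theorem~\ref{th:known}]
We may assume $g_1\neq0$. Set $H_0=0$ and $s_0=0$, and let $x\in\C$. The point $v_{t+1}$ is the projection of $v_t-H_t^{-1}g_t$ onto $\C$ in the norm $\|\cdot\|_{H_t}$, so
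\begin{align*}
 2\ip{g_t}{v_t-x}\leq\|v_t-x\|_{H_t}^2-\|v_{t+1}-x\|_{H_t}^2+\|g_t\|_{H_t^{-1}}^2.
\end{align*}
Summing,
\begin{align}
 2\sum_{t=1}^T\ip{g_t}{v_t-x}\leq\sum_{t=1}^T\|v_t-x\|_{H_t-H_{t-1}}^2+\sum_{t=1}^T\|g_t\|_{H_t^{-1}}^2.\label{omd}
\end{align}
Since $\|v_t-x\|_{\Gamma^{-1}}^2\leq n$ and $s_t^2\geq\sum_{i\leq t}w(g_i)^2$, the first sum on the right is at most
\begin{align*}
 n^{1/4}\sum_{t=1}^T\left(\frac{w(g_t)^2}{s_t}+s_t-s_{t-1}\right)\leq3n^{1/4}s_T.
\end{align*}
For the second sum, consider the interval of rounds in which $\sigma/2<s_t\leq\sigma$, where $\sigma=2^{-j}s_T$, and let $a=\sigma/(2\sqrt{n})$. On this interval $H_t\succeq(n^{1/4}/\sigma)(V_t+a^2\Gamma^{-1})$, so
\begin{align*}
 \|g_t\|_{H_t^{-1}}^2\leq\frac{\sigma}{n^{1/4}}\ln\frac{\det(V_t+a^2\Gamma^{-1})}{\det(V_{t-1}+a^2\Gamma^{-1})},
\end{align*}
by the matrix determinant lemma and $x\leq-\ln(1-x)$. By~\eqref{logdet} and $\theta_t\leq\sigma$, the interval contributes at most $\sigma^2/(n^{1/4}a)=2n^{1/4}\sigma$. Summing over $j\geq0$ gives $4n^{1/4}s_T$. Thus~\eqref{omd} yields $2R_T\leq7n^{1/4}s_T$, and $s_T\leq2B_T$ by Lemma~\ref{lem:B}.
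\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:tree}]
Attach an independent vector $u_\nu\sim\N(0,I/n)$ to every sign sequence $\nu$ of length less than $q$. For $\epsilon\in\{-1,1\}^q$, let $\epsilon_{<k}$ be its prefix of length $k-1$, and let
\begin{align*}
 z_\epsilon=\sum_{k=1}^q\epsilon_ku_{\epsilon_{<k}}.
\end{align*}
With probability at least $1-2e^{-s^2/2}$, all singular values of an $n\times d$ standard Gaussian matrix with $d\leq n$ are within $\sqrt{d}+s$ of $\sqrt{n}$ \citep[Theorem~II.13]{davidson01}. For each pair $(\epsilon,\epsilon')$, apply this with $s=2\sqrt{q}$ to the at most $2q$ vectors attached to their prefixes. Since $4^q\cdot2e^{-2q}<1$, we can fix the vectors so that, for every pair, the Gram matrix of these vectors differs from the identity in operator norm by at most
\begin{align*}
 3(\sqrt2+2)\sqrt{q/n}\leq\frac{1}{4\sqrt{q}}.
\end{align*}
The coefficients of $z_{\epsilon'}$ have Euclidean norm $\sqrt{q}$. Hence $(\epsilon_k\ip{u_{\epsilon_{<k}}}{z_{\epsilon'}})_k$ is within distance $1/4$ of $(1,\ldots,1)$ if $\epsilon'=\epsilon$. Otherwise it is within distance $1/4$ of $(1,\ldots,1,-1,0,\ldots,0)$, where the entry $-1$ is at the first index on which $\epsilon$ and $\epsilon'$ differ.

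Let $\C$ be the convex hull of all the points $z_\epsilon$ and of $\mathcal{B}(1/8)$. Use the gradients of Appendix~\ref{apx: low} with $u_k=u_{\epsilon_{<k}}$, which is determined by the earlier phases. For $x\in\mathcal{B}(1/8)$, the vector $(\epsilon_k\ip{u_k}{x})_k$ has norm at most $1/4$. So Lemma~\ref{lem:dyadic} applies to every realization, and $B_T>0$ by Lemma~\ref{lem:B}.

The sign of each round is independent of the play and of $u_k$, so every algorithm has expected loss zero. By~\eqref{phases}, the point $z_\epsilon$ has loss at most $-\sum_k\zeta_k+\|\zeta\|_2/4$. Therefore
\begin{align*}
 \E[R_T]\geq q/\sqrt3-\sqrt{q}/4\geq q/3.
\end{align*}
The gradients do not depend on the plays, so some fixed realization has expected regret at least $q/3$. Together with Lemma~\ref{lem:dyadic}, this proves the theorem.
\end{proof}

\end{document}
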